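# THE LIMITS OF ACCURACY IN NONSTATIONARY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how closely the minimum of a drifting convex function can be followed when the function is observed only at the current control. The functions are 1-Lipschitz, the feasible set is the Euclidean unit ball of $R^n$, and the values change by at most a known amount $\delta\le1$ per iteration. Observations are exact and local, and include a subgradient. The smallest upper limit of the error that can be guaranteed with probability 1 is, up to absolute constants,

$$\sqrt\delta+\min\Big\{\delta^{1/3},\ n\delta\log\Big(2+\frac1{n^3\delta^2}\Big)\Big\}.$$

The upper bound is attained by a deterministic procedure, and the lower bound holds for all randomized procedures. For $n\ge2$, no choice of step-sizes allows the subgradient projection procedure to guarantee a better order than $\delta^{1/3}$. For convex functions with a 1-Lipschitz gradient, the best order is $\delta^{2/3}$ in every dimension.

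## I. INTRODUCTION

A system that is optimized while it operates can often be observed only at the control currently applied to it. Every experiment is then also a decision. If the objective changes with time, experiments can never stop, and the procedure must follow the change without spoiling its own performance.

Ermoliev and Gaivoronski (1982), continuing the work of Ermoliev and Nurminski (1973) and Nurminski (1977), judge a procedure by the limiting behavior of the error

$$e_s=f_s(x^s)-\min_{x\in X}f_s(x).\tag{1}$$

Their functions $f_s(x)=\phi(x,u^s)$ are convex in $x$ and Lipschitz in a drifting parameter, with no smoothness or strong convexity. They show that the sets of $\varepsilon$-solutions depend on the parameter in a Lipschitz manner, and use this to analyze the projection procedure. For a persistent drift $\delta$ and a step-size $\rho$, their Theorem 3 needs $\rho\varepsilon^2$ to exceed a multiple of $\delta$. With $\rho$ of order $\varepsilon$, this limits the accuracy to order $\delta^{1/3}$.

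Later work has mostly changed either the criterion or the class of functions. Besbes, Gur and Zeevi (2015) proved that $\delta^{1/3}$ is the best order of the *average* error under *noisy* gradients. Yang et al. (2016) treat average errors with exact gradients, measuring drift by the path of the minimizers. Tracking bounds under strong convexity are given by Madden, Becker and Dall'Anese (2021) and by Cutler, Drusvyatskiy and Harchaoui (2023). Kamijima, Marumo and Takeda (2026) dispense with strong convexity for objectives with a smooth part. They find the exact order for the proximal gradient method and develop an accelerated method.

Here we keep criterion (1) and ask what *any* procedure can achieve from exact local observations. We obtain the answer for all $n$ and $\delta\le 1$, including its logarithmic factor. We know of no earlier matching bounds for this problem in a prescribed dimension.

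The lower bound does not follow directly from the stationary complexity theory of Nemirovski and Yudin (1983), because a tracking procedure starts near a solution and has an unlimited record of past observations. Two arguments overcome this. First, a procedure that keeps every error small can enlarge the convex hull of its controls only slowly. Second, in high dimension this slow growth leaves many directions almost unexplored, and a difficult problem can be concealed in them.

The lower bounds concern the upper limit of (1), not its time average. We count observations and place no restriction on the computation between them.

## II. THE PROJECTION PROCEDURE

We begin with an example showing that the order $\delta^{1/3}$ cannot be improved by a finer analysis of the projection procedure. Let $B$ be the closed Euclidean unit ball in $R^n$. Call $\{f_s\}$ a *$\delta$-sequence* if every $f_s:R^n\to R$ is convex and 1-Lipschitz and

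$$\max_{x\in B}|f_{s+1}(x)-f_s(x)|\le\delta .\tag{2}$$

Unless stated otherwise, $X=B$. We write $\pi_X$ for the projection on $X$, and $t_+=\max\{t,0\}$. Consider

$$x^{s+1}=\pi_B(x^s-\rho_sg^s),\qquad g^s\in\partial f_s(x^s).\tag{3}$$

**THEOREM 1.** *Assume that $n\ge2$ and $0<\delta\le1/100$. Then there are a $\delta$-sequence and a selection of subgradients such that, for every initial point and all $\rho_s\ge0$, however chosen, procedure (3) has $\limsup e_s\ge\delta^{1/3}/7$.*

*Proof.* Put $\varepsilon=\delta^{1/3}/7$, so that $\delta\le\varepsilon\le1/8$, and $T=\lceil4\varepsilon/\delta\rceil\le5\varepsilon/\delta$. Let

$$f_s(x)=u_sx_1+|x_2|/2,$$

where $u_s$ moves linearly back and forth between $2\varepsilon$ and $-2\varepsilon$, taking $T$ iterations each way. Select subgradients of the form $(u_s,\pm1/2,0,\dots,0)$.

Suppose that $e_s\le\varepsilon$ for all large $s$. Then $|x^s_2|\le2\varepsilon$. The projection divides $x^s-\rho_sg^s$ by a number between $1$ and $1+\rho_s$, so

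$$\rho_s/2-2\varepsilon\le2\varepsilon(1+\rho_s).$$

Hence $\rho_s\le16\varepsilon$, and $(x_1^s)_+$ increases by at most $32\varepsilon^2$ per iteration. While $u_s$ goes from $2\varepsilon$ to $-2\varepsilon$, this quantity must rise from $0$ to at least $1/2$. But $32\varepsilon^2T\le160/343<1/2$. ∎

## III. GENERAL PROBLEM

At iteration $s$ a procedure chooses $x^s\in B$ and receives an observation $h(f_s,x^s)$. We require the observation to be *local*: $h(f,x)=h(\tilde f,x)$ whenever $f=\tilde f$ in some neighborhood of $x$. It may include, for instance, the value and the whole subdifferential. The most informative local observation is the germ of $f_s$ at $x^s$.

The control $x^s$ may depend on $n$, $\delta$, all earlier observations and a random seed. For each fixed sequence of functions, it is assumed measurable in the seed. Put

$$E(n,\delta)=\sqrt\delta+\min\Big\{\delta^{1/3},\ n\delta\log\Big(2+\frac1{n^3\delta^2}\Big)\Big\}.\tag{4}$$

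**THEOREM 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\delta\le1$:*

*(a) some deterministic procedure, observing one arbitrary subgradient of $f_s$ at $x^s$, has $\limsup e_s\le192\,E(n,\delta)$ on every $\delta$-sequence;*

*(b) for every randomized procedure with local observations there is a fixed $\delta$-sequence on which $\limsup e_s\ge c\,E(n,\delta)$ with probability 1.*

For small $\delta$ there are therefore three regimes.

| Dimension | Best order of the error |
|---|---|
| $n\le\delta^{-1/2}/\log(1/\delta)$ | $\delta^{1/2}$ |
| intermediate $n$ | $n\delta\log(2+n^{-3}\delta^{-2})$ |
| $n\ge\delta^{-2/3}$ | $\delta^{1/3}$ |

For a ball of radius $r$ and Lipschitz constant $G$, rescaling gives the order $Gr\,E(n,\delta/(Gr))$ when $\delta\le Gr$. Part (a) is proved in Section IV, and part (b) in Sections V and VI.

## IV. AN OPTIMAL NONSTATIONARY PROCEDURE

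In this section $X$ may be any nonempty convex compact subset of $B$.

We first need a search rule for a fixed point. It is a center-of-gravity method with soft cuts, analyzed by a Gaussian comparison as in Kakade and Ng (2005). The constraint is handled as in Cutkosky (2020). We claim no novelty for this stationary estimate; for stationary bounds across dimensions see also arXiv:2612.37288.

**LEMMA 1.** *For every $\varepsilon>0$ there is a rule that proposes points $z^1,z^2,\dots\in X$, receiving after each $z^j$ a vector $g^j$ with $\|g^j\|\le1$, and has the following property. If some $x^*\in X$ satisfies $\langle g^j,z^j-x^*\rangle\ge\varepsilon$ for $j=1,\dots,J$, then*

$$J\le Q:=4n\log\Big(1+\frac{16}{n\varepsilon^2}\Big).$$

*Proof.* Let $\tau=\varepsilon/4$, let $\gamma$ be the Gaussian law $N(0,(\tau^2+1/n)I)$, and put $w_0=1$. At step $j$, let $c^j$ be the center of gravity of $w_{j-1}\,d\gamma$ and propose $z^j=\pi_X(c^j)$.

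If $\langle g^j,c^j-z^j\rangle\ge0$, put $\bar g^j=g^j$. Otherwise put $\bar g^j=g^j+\theta(c^j-z^j)$, where $\theta>0$ makes $\bar g^j$ orthogonal to $c^j-z^j$. Since $\langle c^j-z^j,z^j-x^*\rangle\ge0$, in both cases

$$\|\bar g^j\|\le1,\qquad\langle\bar g^j,c^j-x^*\rangle\ge\langle g^j,z^j-x^*\rangle\ge\varepsilon.\tag{5}$$

Define

$$\ell_j(x)=\big(1+\langle\bar g^j,x-c^j\rangle/\varepsilon\big)_+,\qquad w_j=w_{j-1}e^{-\ell_j},\qquad W_j=\int w_j\,d\gamma .$$

A log-concave probability distribution gives mass at least $1/e$ to every closed half-space containing its center of gravity (Lovász and Vempala 2007). The measure $w_{j-1}\,d\gamma$ is log-concave, and $\ell_j\ge1$ on such a half-space. Thus

$$W_j\le[1-e^{-1}(1-e^{-1})]W_{j-1},$$

and so $-\log W_J\ge0.23J$.

Now let $\nu=N(x^*,\tau^2I)$. By (5), $\ell_j(x)\le\langle\bar g^j,x-x^*\rangle_+/\varepsilon$, so $\int\ell_j\,d\nu\le1/(4\sqrt{2\pi})<0.1$. Jensen's inequality gives

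$$-\log W_J\le0.1J+\int\log\frac{d\nu}{d\gamma}\,d\nu .$$

The last integral equals

$$\frac n2\log\Big(1+\frac1{n\tau^2}\Big)+\frac{n\tau^2+\|x^*\|^2}{2(\tau^2+1/n)}-\frac n2\ \le\ \frac Q8 .$$

Hence $0.13J\le Q/8$, and $J\le Q$. ∎

Fix $0<\varepsilon<1$ and divide the iterations into blocks of length $N=\lceil2Q\rceil$. The search rule is restarted at the beginning of each block. A *base point* $y^s\in X$ is carried from block to block, with $y^0$ arbitrary. If $z$ is the current proposal, apply the control

$$x^s=(1-\varepsilon)y^s+\varepsilon z\tag{6}$$

and observe $g^s\in\partial f_s(x^s)$. There are two cases.

* *Serious step.* If $\langle g^s,z-x^s\rangle\le-\varepsilon$, put $y^{s+1}=x^s$ and retain $z$.
* *Null step.* Otherwise put $y^{s+1}=y^s$ and pass $g^s$ to the search rule, which makes a new proposal.

The two kinds of step come from bundle methods (Lemaréchal 1975). Taking the subgradient at a running average is the device of Nesterov and Shikhman (2015).

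**THEOREM 3.** *Assume that*

*(a) $\{f_s\}$ is a $\delta$-sequence;*

*(b) $\varepsilon^2\ge8\delta$ and $N\delta\le\varepsilon$.*

*Then procedure (6) has $e_s\le12\varepsilon$ for all $s\ge N+8/\varepsilon^2$.*

*Proof.* Put $\Delta_s=f_s(y^s)-\min_Xf_s$. Since $\|x^s-y^s\|\le2\varepsilon$, we have $|e_s-\Delta_s|\le2\varepsilon$. At a serious step,

$$f_s(x^s)-f_s(y^s)\le\langle g^s,x^s-y^s\rangle=\frac{\varepsilon}{1-\varepsilon}\langle g^s,z-x^s\rangle\le-\varepsilon^2 .$$

Therefore $\Delta_{s+1}\le\Delta_s+2\delta$ always, and $\Delta_{s+1}\le\Delta_s+2\delta-\varepsilon^2$ at serious steps.

Consider a block throughout which $\Delta_s\ge6\varepsilon$, and let $x^*$ minimize its first function. During the block the error of $x^*$ is at most $2N\delta\le2\varepsilon$. At each null step,

$$\langle g^s,z-x^*\rangle\ge-\varepsilon+f_s(x^s)-f_s(x^*)\ge-\varepsilon+4\varepsilon-2\varepsilon=\varepsilon .$$

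By Lemma 1 there are at most $N/2$ null steps. Over this block, $\Delta$ therefore decreases by at least $N(\varepsilon^2/2-2\delta)\ge N\varepsilon^2/4$.

Any other block ends with $\Delta\le6\varepsilon+2N\delta\le8\varepsilon$. Since $\Delta_0\le2$, such a block is completed within $N+8/\varepsilon^2$ iterations. From then on $\Delta\le8\varepsilon$ at the beginning of every block, and $\Delta\le10\varepsilon$ inside it. ∎

*Proof of Theorem 2(a).* Take $\varepsilon=16E(n,\delta)$. We may assume $\varepsilon<1$, since $e_s\le2$ always. Clearly $\varepsilon^2\ge8\delta$ and $\delta\le\varepsilon/2$, so it remains to check that $2Q\delta\le\varepsilon/2$.

If the minimum in (4) is $\delta^{1/3}$, then $2Q\delta\le128\delta/\varepsilon^2\le\varepsilon/2$. Otherwise $\varepsilon\ge4n\delta$, and

$$2Q\delta\le8n\delta\log(1+n^{-3}\delta^{-2})\le\varepsilon/2 .\qquad∎$$

The condition $\varepsilon^2\ge8\delta$ is needed only because observations are tied to controls. If values and subgradients could be observed elsewhere, we could observe the proposals themselves for $N>Q$ iterations. The proposal with the least observed value would have error $O(\varepsilon+N\delta)$ throughout the next block. This would remove the term $\sqrt\delta$ from the upper bound. We show next that in our problem it cannot be removed.

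## V. LOWER BOUNDS ON THE LINE

An *$\varepsilon$-test* is a finite family of finite $\delta$-sequences with two properties:

* all its members have the same first function;
* every deterministic procedure observing germs has an error greater than $\varepsilon$ at some iteration of some member.

A *smooth $\delta$-sequence* consists of convex functions on $R^n$ that have 1-Lipschitz gradients and satisfy (2). Smooth tests are defined in the same way.

**LEMMA 2.** *If an $\varepsilon$-test exists, then for every randomized procedure with local observations there is a fixed $\delta$-sequence on which $\limsup e_s\ge\varepsilon$ with probability 1. The same holds in the smooth class.*

*Proof.* Extend each member by a slow linear interpolation back to the common first function, so that all members have equal length. Concatenate members chosen independently and uniformly from the family, which has, say, $M$ elements.

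Given the seed and the members already used, the procedure acts deterministically on the next member. It therefore makes an error greater than $\varepsilon$ there with conditional probability at least $1/M$. Such errors occur infinitely often with probability 1. By Fubini's theorem, almost every concatenation has the required property. ∎

A test remains a test when $\delta$ is increased. It also yields a test in any higher dimension, by composing its functions with a coordinate projection $P$. Indeed, $P$ maps the unit ball onto the unit ball, and the germ of $f\circ P$ at $x$ is determined by $x$ and the germ of $f$ at $Px$.

**THEOREM 4.** *Assume that $n=1$ and $0<\delta\le15^{-3}$. Then there are a $(\delta^{1/2}/15)$-test and a smooth $(\delta^{2/3}/15)$-test.*

*Proof.* Let $p=1$ in the first case and $p=2$ in the second. Put

$$\varepsilon=\delta^{p/(p+1)}/15\ge\delta,\qquad S=\lceil1/\delta\rceil,\qquad T=\lceil4\varepsilon/\delta\rceil\le5\varepsilon/\delta .$$

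Let $u_s=2\varepsilon$ for $s\le S$, and let $u_s$ then decrease linearly to $-2\varepsilon$ at $s=S+T$. The family consists of the reference sequence $u_sx$ and the sequences

$$f_s(x)=u_sx+\tfrac14\min\{1,s\delta\}\,(x-b)_+^p,\tag{7}$$

where $b\in[-1,1]$ is a multiple of $1/(2T)$. All belong to the required class and have the same first function.

Suppose that a deterministic procedure has errors at most $\varepsilon$ on the reference sequence. Then $x^s\le-1/2$ for $s\le S$, and $x^{S+T}\ge1/2$. So for some $t\in(S,S+T]$,

$$x^t\ge\max_{s<t}x^s+1/T .$$

Choose $b$ in the family with $\max_{s<t}x^s<b\le x^t-1/(2T)$. Before iteration $t$, sequence (7) gives the same observations as the reference sequence. The procedure therefore again chooses $x^t$, and its error is at least

$$f_t(x^t)-f_t(b)\ge\frac1{4(2T)^p}-4\varepsilon\ge\Big(\frac{15^{p+1}}{4\cdot10^p}-4\Big)\varepsilon>\varepsilon .\qquad∎$$

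## VI. THE EFFECT OF DIMENSION

The following lemma, based on a familiar extreme-point argument, supplies directions along which a given set of points is thin.

**LEMMA 3.** *Let finitely many vectors $a^j$ in a Euclidean space of dimension at least $3m$ satisfy $\sum_j\|a^j\|^2\le A$. Then there are orthonormal vectors $v_0,\dots,v_m$ such that $|\langle v_i,a^j\rangle|\le\sqrt A/m$ for all $i,j$.*

*Proof.* The quadratic form $\sum_j\langle v,a^j\rangle^2$ has trace at most $A$. On the orthogonal complement $W$ of its $m$ leading eigenvectors it is at most $(A/m)\|v\|^2$, and $\dim W\ge2m$.

Choose the $v_i$ successively in $W$. At each stage, the part $W'$ of $W$ orthogonal to the vectors already chosen has dimension at least $m$. Consider the polyhedron

$$\{v\in W':|\langle v,a^j\rangle|\le1\text{ for all }j\}.$$

If it contains a line, take a unit vector along that line. Otherwise it has a vertex $v$, at which at least $m$ of the constraints are active. Then $m\le(A/m)\|v\|^2$, and we take $v/\|v\|$. ∎

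**THEOREM 5.** *Assume that $m,k$ are positive integers such that*

*(a) $n\ge4m$;*

*(b) $m^3\delta^2\le2^{-64k}$.*

*Then there is an $(mk\delta/8)$-test.*

*Proof.* Replace $\delta$ by $1/\lceil1/\delta\rceil\in[\delta/2,\delta]$. It then suffices to construct an $(mk\delta/4)$-test when $S=1/\delta$ is an integer. Put

$$N=mk,\qquad\varepsilon=N\delta/4,\qquad K=2^{15k},\qquad T=KN,$$

$$\lambda=2\cdot16^k\varepsilon\sqrt m,\qquad\beta=\sqrt{k/(Km)} .$$

By (b),

$$8K^2k\varepsilon\sqrt m=2k^2\,2^{30k}m^{3/2}\delta\le2k^24^{-k}\le1 .\tag{8}$$

In particular $T\le S$ and $2\lambda\le1$. Also

$$4\lambda\beta=\varepsilon\sqrt{64k/128^k}<\varepsilon .\tag{9}$$

*1. The family.* Number the iterations $s=-S,\dots,N$. Every member has the form

$$f_s(x)=\begin{cases}\max\{|s|\delta\|x\|,\ H(x)\},&s\le0,\\ \max\{-s\delta,\ H(x)\},&s\ge0,\end{cases}\tag{10}$$

where $H$ is convex and 1-Lipschitz, and $H(0)\le0$. This is a $\delta$-sequence, and its first function is $\|x\|$ for every such $H$.

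Fix a finite $(\varepsilon/4)$-net of the unit sphere. Fix also a finite set of orthonormal frames $(v_0,\dots,v_m)$ that approximates every such frame to within $\beta$ in each vector. We use three kinds of $H$:

* the constant $H=-1$, which gives the reference sequence;
* the *walls* $H(x)=\langle v,x\rangle-b$, with $v$ in the net and $b\in(0,1]$ a multiple of $\varepsilon/2$;
* the functions $H=F-\varepsilon$ that can result from the construction in part 4, at most $(2m)^N$ for each frame.

The family is finite. Suppose that a deterministic procedure has errors at most $\varepsilon$ on all its members. Let $y^j$ be its control at iteration $-j$ of the reference sequence, for $0\le j\le S$.

If $H$ is negative at all the reference controls preceding some iteration $s\le1$, then (10) agrees with the reference sequence near these controls. The procedure then makes the same choice at iteration $s$ on both sequences.

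*2. The controls spread slowly.* On the reference sequence we have $j\delta\|y^j\|\le\varepsilon$. Hence

$$\|y^j\|\le\frac1{4K}\quad(j\ge T),\qquad\sum_{j=T}^S\|y^j\|^2\le\frac{N^2}{16}\cdot\frac2T=\frac N{8K}.\tag{11}$$

For $j<T$, let $C_j$ be the convex hull of $0$ and the earlier controls $y^i$, $i>j$. We claim that $y^j$ is within $2\varepsilon$ of $C_j$.

Otherwise, separation followed by approximation gives a vector $v$ in the net such that

$$\langle v,y^j\rangle>\mu+3\varepsilon/2,\qquad\mu=\max_{x\in C_j}\langle v,x\rangle\ge0 .$$

Take a multiple $b$ of $\varepsilon/2$ in $(\mu,\mu+\varepsilon/2]$. The corresponding wall belongs to the family, is negative on $C_j$, and exceeds $\varepsilon$ at $y^j$. On this member the procedure still chooses $y^j$. Since $f_{-j}(0)=0$, its error exceeds $\varepsilon$. This proves the claim.

Thus $y^j$ is a point of $C_j$ plus a vector $d^j$ with $\|d^j\|\le2\varepsilon$. By downward induction on $j<T$,

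$$y^j=q^j+\sum_{i=j}^{T-1}\theta_{ji}d^i,\qquad\|q^j\|\le\frac1{4K},\quad0\le\theta_{ji}\le1 .\tag{12}$$

*3. Many directions remain unexplored.* Let $D$ be the matrix with columns $d^0,\dots,d^{T-1}$. The trace of $DD^{\top}$ is at most $4T\varepsilon^2$. Let $\Pi$ be the orthogonal projection on the complement of its $m$ leading eigenvectors. The operator norm of $\Pi D$ is then at most $2\varepsilon\sqrt{T/m}$.

The coefficient vector in (12) has norm at most $\sqrt T$. By (8), for $j<T$,

$$\|\Pi y^j\|\le\frac1{4K}+\frac{2\varepsilon T}{\sqrt m}=\frac1{4K}+2Kk\varepsilon\sqrt m\le\frac1{2K}.$$

Together with (11) this gives $\sum_{j=0}^S\|\Pi y^j\|^2\le N/K$.

Apply Lemma 3 in the range of $\Pi$, noting that $\sqrt{N/K}/m=\beta$. Replace the resulting frame by a nearby one from our finite set. With $\xi_i(x)=\langle v_i,x\rangle$ we obtain

$$|\xi_i(y^j)|\le2\beta\qquad(0\le i\le m,\ 0\le j\le S).\tag{13}$$

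*4. A concealed direction of descent.* We use a homogeneous version of the coordinatewise bisection of Nemirovski and Yudin (1983). Homogeneity keeps the function small at all the points in (13).

Put $r=1/(4\sqrt m)$. Each index $i=1,\dots,m$ carries a center $c_i$ and a level $l_i$, both initially zero. They define the seminorm

$$p_i(x)=\lambda4^{-l_i}\big(|\xi_i(x)-c_i\xi_0(x)|+r4^{-l_i}|\xi_0(x)|\big).$$

Call $i$ *open* if $l_i<k$.

Continue the procedure from its reference history at iteration $0$. When it chooses $x^t$, $1\le t\le N$, take an open index $i$ with the largest $p_i(x^t)$. An open index exists because $t-1<mk$. Choose $\sigma=\pm1$ so that the sublinear function

$$\ell_t(x)=\lambda4^{-l_i}\big(\sigma[\xi_i(x)-c_i\xi_0(x)]+r4^{-l_i}|\xi_0(x)|\big)$$

equals $p_i$ at $x^t$. Thus $\ell_t\le p_i$ everywhere and $\ell_t(x^t)\ge0$. Define

$$F_t=\max_{1\le j\le t}\,(\ell_j-j\varepsilon/N),$$

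and give the procedure the germ of $\max\{-t\delta,F_t-\varepsilon\}$ at $x^t$. Then replace $c_i$ by $c_i-3\sigma r4^{-l_i}$ and increase $l_i$ by one. At the end put $F=F_N$.

*5. Consistency.* An update does not increase $p_i$. Indeed, in terms of the old center and level, the new seminorm is at most

$$\lambda4^{-l_i-1}\big(|\xi_i-c_i\xi_0|+(3+\tfrac14)\,r4^{-l_i}|\xi_0|\big)\le p_i .$$

This has two consequences.

First, $\ell_t(x)\le2\lambda\max_{0\le i\le m}|\xi_i(x)|\le\|x\|$ for every $t$. Being sublinear, $\ell_t$ is 1-Lipschitz, so $H=F-\varepsilon$ is admissible in (10). By (13) and (9), $H(y^j)\le4\lambda\beta-\varepsilon<0$ for all $j$. The reference history is therefore also the history for this $H$.

Second, the set of open indices only shrinks, so $\ell_j(x^t)\le\ell_t(x^t)$ for $j>t$. After subtraction of the offsets $j\varepsilon/N$ and $t\varepsilon/N$, this inequality is strict. Hence $F=F_t$ near $x^t$.

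All the observations we supplied are thus those of the single member (10) with $H=F-\varepsilon$.

*6. The error.* Let $c_i^*$ be the final centers. We have $|c_i^*|\le3r\sum_{l\ge0}4^{-l}=1/\sqrt m$, so

$$x^*=\tfrac12\Big(v_0+\sum_{i=1}^mc_i^*v_i\Big)\in B .$$

Suppose that $\ell_t$ was formed with index $i$, center $c_i$, level $l\le k-1$ and sign $\sigma$. That update moved the center by $-3\sigma r4^{-l}$, and all later updates moved it by at most $r4^{-l}$ in total. So $\sigma(c_i^*-c_i)\le-2r4^{-l}$, and

$$\ell_t(x^*)\le-\tfrac12\lambda r16^{-l}\le-\tfrac12\lambda r16^{1-k}=-4\varepsilon .$$

Since $N\delta=4\varepsilon$, it follows that $f_N(x^*)=-4\varepsilon$. On the other hand,

$$f_N(x^N)\ge\ell_N(x^N)-2\varepsilon\ge-2\varepsilon .$$

Hence $e_N\ge2\varepsilon$, a contradiction. ∎

*Proof of Theorem 2(b).* By Lemma 2 it suffices to find a test of order $E(n,\delta)$. Since $E\le2$ and tests persist when $\delta$ increases, we may assume $\delta\le2^{-32}$. Theorem 4 gives the order $\sqrt\delta$ in every dimension, which is enough when $n\le3$.

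For $n\ge4$ put

$$m_0=\lfloor(2^{32}\delta)^{-2/3}\rfloor,\qquad m=\min\{\lfloor n/4\rfloor,m_0\},\qquad k=\Big\lfloor\frac1{64}\log_2\frac1{m^3\delta^2}\Big\rfloor .$$

Then $m,k\ge1$, and Theorem 5 applies. If $m=m_0$, then $mk\delta$ is at least a constant multiple of $\delta^{1/3}$. Otherwise $m\ge n/8$ and $n^{-3}\delta^{-2}\le2^{64(k+1)}$. In that case $mk\delta$ is at least a constant multiple of $n\delta\log(2+n^{-3}\delta^{-2})$. The better of the tests from Theorems 4 and 5 gives (4). ∎

## VII. SMOOTH FUNCTIONS

For smooth functions the one-dimensional obstruction determines the answer in every dimension.

**THEOREM 6.** *Let $n\ge1$ and $0<\delta\le1$, and consider smooth $\delta$-sequences. Then*

*(a) some deterministic procedure observing $\nabla f_s(x^s)$ always has $\limsup e_s\le12\delta^{2/3}$;*

*(b) every randomized procedure with local observations has $\limsup e_s\ge c\,\delta^{2/3}$ with probability 1 on some fixed sequence, where $c>0$ is absolute.*

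*Proof.* Part (b) follows from Theorem 4, Lemma 2 and the remarks after that lemma.

For (a), use the accelerated scheme of Auslender and Teboulle (2006) with the constant coefficient $\alpha=\delta^{1/3}$. Starting from $y^0=z^0\in B$, put

$$x^s=(1-\alpha)y^s+\alpha z^s,\qquad z^{s+1}=\pi_B\big(z^s-\nabla f_s(x^s)/\alpha\big),\qquad y^{s+1}=(1-\alpha)y^s+\alpha z^{s+1}.$$

Let $L_s$ be the tangent affine function of $f_s$ at $x^s$. For any $x\in B$, smoothness, convexity and the minimizing property of $z^{s+1}$ give

$$\begin{aligned}f_s(y^{s+1})&\le(1-\alpha)L_s(y^s)+\alpha L_s(z^{s+1})+\tfrac{\alpha^2}2\|z^{s+1}-z^s\|^2\\&\le(1-\alpha)f_s(y^s)+\alpha f_s(x)+\tfrac{\alpha^2}2\big(\|z^s-x\|^2-\|z^{s+1}-x\|^2\big).\end{aligned}$$

Hence $V_s=f_s(y^s)-f_s(x)+\frac{\alpha^2}2\|z^s-x\|^2$ satisfies

$$V_{s+1}\le(1-\alpha)V_s+2\alpha^3+2\delta .$$

This holds for every $x\in B$, and $V_0$ is bounded on $B$. So $\Delta_s=f_s(y^s)-\min_Bf_s$ has $\limsup\Delta_s\le4\delta^{2/3}$.

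It remains to pass to the controls. For $s\ge1$, the point $2y^s-x^s=\alpha y^s+(1-\alpha)y^{s-1}$ lies in $B$. By smoothness,

$$f_s(x^s)+f_s(2y^s-x^s)\le2f_s(y^s)+\|x^s-y^s\|^2 .$$

Thus $e_s\le2\Delta_s+4\alpha^2$, which proves (a). ∎

Acceleration for tracking without strong convexity is the subject of Kamijima, Marumo and Takeda (2026). Part (a) is included to check the bound at the points where gradients are observed. Part (b) shows that, when these points are the controls, no procedure improves on the accelerated order even for functions of one variable.

## REFERENCES

Auslender, A. and M. Teboulle (2006) Interior gradient and proximal methods for convex and conic optimization. SIAM Journal on Optimization, 16.

Besbes, O., Y. Gur and A. Zeevi (2015) Non-stationary stochastic optimization. Operations Research, 63.

Cutkosky, A. (2020) Parameter-free, dynamic, and strongly-adaptive online learning. International Conference on Machine Learning.

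Cutler, J., D. Drusvyatskiy and Z. Harchaoui (2023) Stochastic optimization under distributional drift. Journal of Machine Learning Research, 24.

Ermoliev, Yu. and A.A. Gaivoronski (1982) Simultaneous nonstationary optimization, estimation and approximation procedures. CP-82-16, International Institute for Applied Systems Analysis, Laxenburg, Austria.

Ermoliev, Yu. and E.A. Nurminski (1973) Limit extremal problems. Kibernetika, 4.

Kakade, S.M. and A.Y. Ng (2005) Online bounds for Bayesian algorithms. Advances in Neural Information Processing Systems, 17.

Kamijima, T., N. Marumo and A. Takeda (2026) Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425.

Lemaréchal, C. (1975) An extension of Davidon methods to non differentiable problems. Mathematical Programming Study, 3.

Lovász, L. and S. Vempala (2007) The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms, 30.

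Madden, L., S. Becker and E. Dall'Anese (2021) Bounds for the tracking error of first-order online optimization methods. Journal of Optimization Theory and Applications, 189.

Nemirovski, A.S. and D.B. Yudin (1983) Problem Complexity and Method Efficiency in Optimization. New York: Wiley.

Nesterov, Yu. and V. Shikhman (2015) Quasi-monotone subgradient methods for nonsmooth convex minimization. Journal of Optimization Theory and Applications, 165.

Nurminski, E.A. (1977) The problem of nonstationary optimization. Kibernetika, 2.

Optimal oracle complexity across all dimensions with quadratic work per iteration (2026). arXiv:2612.37288.

Yang, T., L. Zhang, R. Jin and J. Yi (2016) Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. arXiv:1605.04638.
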